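\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ACE}{\mathsf{ACE}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\mathcal{R}}

\title{Meta-Adaptive Nonlinear Control:\\ A Short Deterministic Proof of the Fast Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the fast convergence theorem for Online Meta-Adaptive Control (OMAC) with a bilinear model, due to Shi, Azizzadenesheli, O'Connell, Chung and Yue. The original proof identifies the shared parameter, using self-normalized martingale concentration and an environment diversity condition. We bound the loss directly, using the Cauchy--Schwarz inequality and a telescoping sum. The key observation is that the inner-adapter also competes with the zero vector, which has the same effect as clipping in the classical analysis of online ridge regression. For the same algorithm, and under the same regret requirement on the inner-adapter, the proof needs neither sub-Gaussian noise nor diversity. Over $N$ environments of length $T$, it replaces the high-probability term $O(\log(NT/\delta)\log(N)/N)$ by a deterministic $O(\log(NT)/N)$.
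\end{abstract}

\section{Introduction}
A controller that has operated in many environments should adapt to the next one faster. Shi et al.~\cite{shi} made this precise with OMAC, which learns a shared representation between environments and a low-dimensional parameter within each one. Their guarantees for convex and element-wise convex losses follow by adding two assumed regret bounds. Their sharpest result, and the only theorem that requires a new analysis of the meta-learner, concerns bilinear dynamics learned by ridge regression \cite[Theorem~6]{shi}. That theorem is the subject of this paper. Its proof has two stages.

First, the ridge estimate is shown to converge to the true parameter. This stage imports the confidence ellipsoid of \cite{aps}, which rests on a supermartingale, a Gaussian mixture, a stopping argument and a determinant bound. A diversity assumption then turns the ellipsoid into a Euclidean error bound.

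Second, parameter error is converted into loss. The loss contains a cross term between the prediction error and the disturbance, which step~$(a)$ of \cite[Appendix~A.6]{shi} leaves out. Bounding this term by its absolute value loses the fast rate, so completing that route takes a further martingale estimate.

\textbf{Main contributions.} We remove both stages. The loss in each environment is charged to the increase of two quantities: the minimum of the ridge objective, and the log-determinant of its Gram matrix. Both charges telescope. The parameter error never appears, so there is nothing to concentrate and no cross term.

This accounting is known for \emph{clipped} online ridge regression \cite{aw,zv,zk}. Our contribution is to show that it applies to OMAC, which does not clip and which freezes its estimate for $T$ steps at a time. The complete proof is in Appendices~\ref{app:iss}--\ref{app:main} and relies on no cited result.

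\section{Problem statement}
We work in the model of \cite{shi}, with $N\ge2$ environments of $T\ge1$ steps each.

\textbf{Notations:} The index $i$ refers to environments and $t$ to time steps. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_V^2=v^\top Vv$. Constants in $O(\cdot)$ may depend on the fixed problem parameters, but never on $N$, $T$ or $\delta$.

In environment $i$ the state $x_t^{(i)}\in\R^n$ starts at $x_1^{(i)}=0$ and evolves by
\begin{equation}\label{eq:dyn}
x_{t+1}^{(i)}=f_0(x_t^{(i)})+B(x_t^{(i)})u_t^{(i)}-f(x_t^{(i)},c^{(i)})+w_t^{(i)},\qquad 1\le t\le T.
\end{equation}
The controller knows $f_0$ and $B$, but not $f$ or the disturbance $w_t^{(i)}$.

\textbf{Interaction protocol.} The condition $c^{(i)}\in\R^h$ is chosen, possibly adversarially, when environment $i$ begins. The controller then observes states and applies inputs for $T$ steps, after which $c^{(i)}$ is revealed.

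\begin{definition}[Average control error]
$\ACE=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\|x_t^{(i)}\|$.
\end{definition}

\begin{assumption}[Actuation, disturbance and stability]\label{as:sys}
The matrix $B(x)$ has rank $n$ for every $x$, and $\|w_t^{(i)}\|\le W$ always. There are $\beta,\gamma\ge0$ and $\rho\in[0,1)$ such that every trajectory of $x_{k+1}=f_0(x_k)+v_k$ obeys
\[
\|x_t\|\le\beta\rho^{t-1}\|x_1\|+\gamma\sum_{k=1}^{t-1}\rho^{t-1-k}\|v_k\|.
\]
\end{assumption}

\begin{assumption}[Bilinear model]\label{as:bil}
We have $f(x,c)=Y(x)\Theta c$, with $Y(x)\in\R^{n\times\bar p}$ known and $\Theta\in\R^{\bar p\times h}$ unknown. For positive constants $K_Y,K_\Theta,K_c$, we have $\|Y(x)\|_F\le K_Y$, $\|\Theta\|_F\le K_\Theta$ and $\|c^{(i)}\|\le K_c$.
\end{assumption}

Both assumptions are made in \cite[Theorem~6]{shi}. After each step, \eqref{eq:dyn} lets the controller compute
\[
y_t^{(i)}=f(x_t^{(i)},c^{(i)})-w_t^{(i)}.
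\]
As in \cite{shi}, control reduces to predicting this vector.

\begin{lemma}\label{lem:iss}
Under Assumption~\ref{as:sys}, the inputs $u_t^{(i)}=B(x_t^{(i)})^\dagger\hat f_t^{(i)}$, where $\dagger$ is the pseudo-inverse, give
\[
\ACE\le\frac{\gamma}{1-\rho}\sqrt{\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\|\hat f_t^{(i)}-y_t^{(i)}\|^2}.
\]
\end{lemma}
Appendix~\ref{app:iss} gives the short proof.

\section{Online meta-adaptive control (OMAC) algorithm}
We recall the bilinear instantiation \cite[Table~3]{shi}, without changing it.

\textbf{Policy.} The controller applies the inputs of Lemma~\ref{lem:iss} with $\hat f_t^{(i)}=Y(x_t^{(i)})\hat\Theta^{(i)}\hat c_t^{(i)}$. The loss of a pair of parameters is
\[
\ell_t^{(i)}(\hat\Theta,\hat c)=\|Y(x_t^{(i)})\hat\Theta\hat c-y_t^{(i)}\|^2.
\]

\textbf{Inner loop.} An online algorithm $\A_2$ selects $\hat c_t^{(i)}$ from a convex set $\K_2$. Its benchmark in environment $i$ and its total regret are
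\begin{equation}\label{eq:reg}
E_i=\inf_{\hat c\in\K_2}\sum_{t=1}^T\ell_t^{(i)}(\hat\Theta^{(i)},\hat c),\qquad
\Reg(\A_2)=\sum_{i=1}^N\sum_{t=1}^T\ell_t^{(i)}(\hat\Theta^{(i)},\hat c_t^{(i)})-\sum_{i=1}^NE_i.
\end{equation}
The specification in \cite{shi} requires $\Reg(\A_2)\le N\cdot o(T)$.

We take the closure of $\K_2$ to contain every admissible condition, that is, the ball $\{c:\|c\|\le K_c\}$. This is implicit in \cite[Theorem~6]{shi}, which is false without it; see Section~\ref{sec:set}.

\textbf{Outer loop.} The initial estimate $\hat\Theta^{(1)}$ is any fixed matrix. The meta-adapter $\A_1$ takes $\hat\Theta^{(i+1)}$ to be the minimizer of
\[
G^{(i)}(\hat\Theta)=\lambda\|\hat\Theta\|_F^2+\sum_{j=1}^i\sum_{t=1}^T\ell_t^{(j)}(\hat\Theta,c^{(j)}),\qquad\lambda>0.
\]

\textbf{Vector form.} Put $p=\bar ph$, and identify $\Theta$ and $\hat\Theta^{(i)}$ with their vectorizations $\theta_*,\theta_i\in\R^p$. Stack the matrices $c^{(i)\top}\otimes Y(x_t^{(i)})$ over $t$ to form $Z_i\in\R^{nT\times p}$, and stack the $y_t^{(i)}$ to form $y_i$. Then $G^{(i)}(\theta)=\lambda\|\theta\|^2+\sum_{j\le i}\|Z_j\theta-y_j\|^2$. Expanding this quadratic about its minimizer gives
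\begin{equation}\label{eq:square}
G^{(i)}(\theta)=\mu_i+\|\theta-\theta_{i+1}\|_{V_i}^2,\qquad
\mu_i=\min G^{(i)},\qquad V_i=\lambda I+\sum_{j\le i}Z_j^\top Z_j.
\end{equation}

\section{Main theoretical results}
\subsection{Fast convergence with a bilinear model}
In addition to Assumptions~\ref{as:sys} and~\ref{as:bil}, Theorem~6 of \cite{shi} assumes that the components of $w_t^{(i)}$ are sub-Gaussian and that $\lambda_{\min}(\sum_{j\le i}Z_j^\top Z_j)=\Omega(i)$. It concludes that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\ACE\le\frac\gamma{1-\rho}\sqrt{W^2+\frac{o(T)}T+O\Big(\frac{\log(NT/\delta)\log N}N\Big)}.
\end{equation}
Under the weaker diversity condition $\Omega(\sqrt i)$, its last term is $O(\log(NT/\delta)/\sqrt N)$. We derive both conclusions from the following inequality for a single ridge update.

\begin{lemma}[One ridge update]\label{lem:step}
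For $i\ge2$, let $q_i=\det V_i/\det V_{i-1}$. Then $q_i\ge1$ and
\[
\|Z_i\theta_i-y_i\|^2\le q_i(\mu_i-\mu_{i-1}).
\]
\end{lemma}

\begin{theorem}[Deterministic $\ACE$ bound]\label{thm:main}
Let Assumptions~\ref{as:sys} and~\ref{as:bil} hold, and set
\[
M=K_YK_\Theta K_c+W,\qquad \kappa=TK_Y^2K_c^2/\lambda,\qquad D=p\log(1+N\kappa).
\]
For every sequence of environments and disturbances, OMAC satisfies
\begin{equation}\label{eq:main}
\ACE\le\frac\gamma{1-\rho}\sqrt{W^2+\frac{\Reg(\A_2)}{NT}+\frac{\lambda K_\Theta^2}{NT}+\frac{M^2(1+D)}N}.
\end{equation}
In particular, with $\Reg(\A_2)\le N\cdot o(T)$,
\[
\ACE\le\frac\gamma{1-\rho}\sqrt{W^2+\frac{o(T)}T+O\Big(\frac{\log(NT)}N\Big)}.
\]
\end{theorem}

For $N\ge2$ and $\delta\in(0,1)$, the last term is at most a constant times either of the two terms of \cite{shi}. Hence Theorem~\ref{thm:main} contains both parts of \cite[Theorem~6]{shi}. We outline the argument here and prove the two statements in Appendices~\ref{app:step} and~\ref{app:main}.

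\textbf{Proof sketch.} Try two comparators in the definition of $E_i$. The true condition $c^{(i)}$ gives $E_i\le q_i(\mu_i-\mu_{i-1})$, and the zero vector gives $E_i\le TM^2$. Averaging these bounds with weights $1/q_i$ and $1-1/q_i$ yields $E_i\le\mu_i-\mu_{i-1}+TM^2\log q_i$. Both terms telescope, and $\mu_N$ is at most the ridge objective at the true parameter.

\textbf{Remark on the inner-adapter.} Inequality \eqref{eq:main} holds for any $\A_2$. Its sublinear regret is a hypothesis, here as in \cite{shi}, and verifying it for a specific method may require a bound on $\hat\Theta^{(i)}$. One can enforce such a bound by restricting the outer loop to $\|\hat\Theta\|_F\le K_\Theta$. By first-order optimality, the first equality in \eqref{eq:square} then becomes ``$\ge$'' on this ball, which is all our proof needs. With $\K_2$ equal to the ball of radius $K_c$, the inner gradients are uniformly bounded, so online gradient descent has $\Reg(\A_2)=O(N\sqrt T)$ \cite{zink}.

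\subsection{The inner decision set}\label{sec:set}
This subsection is not needed for Theorem~\ref{thm:main}. It confirms that our convention on $\K_2$ loses nothing. The statement of \cite[Theorem~6]{shi} allows any conditions with $\|c^{(i)}\|\le K_c$, while its proof uses $c^{(i)}\in\K_2$. The convention is therefore forced.

\begin{proposition}\label{prop:ball}
Suppose the closure of $\K_2$ misses a point of $\{c:\|c\|\le K_c\}$. Then there is a system with $W=0$, satisfying Assumptions~\ref{as:sys} and~\ref{as:bil} and the $\Omega(i)$ diversity condition, for which $\ACE$ stays bounded away from zero as $N,T\to\infty$. In particular, \eqref{eq:old} fails along $N=T$.
\end{proposition}

One could instead amend the original statement by requiring the environment to stay inside a smaller set $\K_2$. If $0\in\K_2$, our proof is unchanged. Otherwise the zero comparator is unavailable, and a probabilistic estimate takes its place. Diversity is still unnecessary.

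\begin{proposition}\label{prop:any}
Let Assumptions~\ref{as:sys} and~\ref{as:bil} hold, and let $\K_2$ be any set containing all $c^{(i)}$. Suppose each $w_t^{(i)}$ has mean zero given the past, including $x_t^{(i)}$ and $c^{(i)}$, and that $\Reg(\A_2)\le N\cdot o(T)$. Then \eqref{eq:old} holds with probability at least $1-\delta$.
\end{proposition}

The mean-zero condition follows from the conditional sub-Gaussianity that \cite{shi} needs in order to apply \cite{aps}. The propositions are proved in Appendices~\ref{app:ball} and~\ref{app:any}.

\section{Related work}
\textbf{Adaptive and multi-task control.} The model, the algorithm and Lemma~\ref{lem:iss} are from \cite{shi}, which builds on the single-task regret analysis of \cite{bts}. We know of no other proof of \cite[Theorem~6]{shi}. Later work on multi-task linear-quadratic control \cite{lee} also proceeds by recovering the representation under a rank condition on the tasks. There the task parameters are unobserved, so our argument does not apply.

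\textbf{Online ridge regression.} Deterministic logarithmic regret bounds for linear regression go back to Vovk \cite{vovk} and Azoury and Warmuth \cite{aw}. The closest argument to ours is that of Zhdanov and Vovk \cite[Theorem~1 and Corollary~1]{zv}; see also \cite{zk}. They express the ridge minimum as a weighted sum of online losses, an identity implicit in \cite{aw}. They then remove the weights by clipping the predictions and using $1-1/q\le\log q$. Lemma~\ref{lem:step} is a block inequality version of their identity, and we borrow their way of removing the weights. The comparison of quadratic forms by a determinant ratio is also standard \cite{aps}. What we add is that the inner-adapter's benchmark supplies the bound that clipping would provide.

\textbf{Stochastic regression.} Ouhamma et al.~\cite{omp} bound the regret of unclipped ridge regression under sub-Gaussian noise, with an update after every observation. Proposition~\ref{prop:any} is similar in spirit. Its proof uses the method of mixtures as in \cite{aps} and a concavity step as in \cite{srinivas}. Theorem~\ref{thm:main} uses neither.

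\section{Concluding remarks}
The fast rate of bilinear OMAC follows from the algebra of least squares and the regret of the inner-adapter. Diversity matters for recovering $\Theta$, which we do not claim to do, but it is not needed for this bound on the control error. The proof does use the observation of $c^{(i)}$ after each environment. It would be interesting to know whether a comparable rate is possible without it.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:iss}}\label{app:iss}
\begin{proof}
Full row rank gives $BB^\dagger=I$. Thus $x_{t+1}^{(i)}=f_0(x_t^{(i)})+v_t^{(i)}$ with $v_t^{(i)}=\hat f_t^{(i)}-y_t^{(i)}$. Since $x_1^{(i)}=0$,
\[
\sum_{t=1}^T\|x_t^{(i)}\|\le\gamma\sum_{t=1}^T\sum_{k<t}\rho^{t-1-k}\|v_k^{(i)}\|\le\frac\gamma{1-\rho}\sum_{k=1}^T\|v_k^{(i)}\|.
\]
Sum over $i$, divide by $NT$, and bound the mean by the root mean square.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
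\begin{proof}
Write $V=V_{i-1}$. The eigenvalues of $V^{-1/2}V_iV^{-1/2}$ are at least $1$ and have product $q_i$, so each lies in $[1,q_i]$. Hence $V+Z_i^\top Z_i\preceq q_iV$, that is,
\begin{equation}\label{eq:lev}
\|Z_iv\|^2\le(q_i-1)\|v\|_V^2\qquad\text{for all }v.
\end{equation}
Take $v=\theta_i-\theta_{i+1}$ and $e=Z_i\theta_{i+1}-y_i$. By \eqref{eq:square},
\[
\mu_i=G^{(i-1)}(\theta_{i+1})+\|e\|^2=\mu_{i-1}+\|v\|_V^2+\|e\|^2.
\]
Since $Z_i\theta_i-y_i=e+Z_iv$, inequality \eqref{eq:lev} and Cauchy--Schwarz give
\[
\|Z_i\theta_i-y_i\|^2\le\big(\|e\|+\sqrt{q_i-1}\,\|v\|_V\big)^2\le q_i\big(\|e\|^2+\|v\|_V^2\big)=q_i(\mu_i-\mu_{i-1}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The losses are continuous, so every point in the closure of $\K_2$ is a valid comparator in \eqref{eq:reg}. The choice $\hat c=0$ gives $E_i\le\|y_i\|^2\le TM^2$ for all $i$. The choice $\hat c=c^{(i)}$ gives $E_i\le\|Z_i\theta_i-y_i\|^2$. For $i\ge2$, Lemma~\ref{lem:step} and $0\le1-1/q_i\le\log q_i$ therefore yield
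\begin{equation}\label{eq:split}
E_i=\frac{E_i}{q_i}+\Big(1-\frac1{q_i}\Big)E_i\le\mu_i-\mu_{i-1}+TM^2\log q_i.
\end{equation}
Both terms telescope. For the first, $\mu_1\ge0$ and $\ell_t^{(i)}(\Theta,c^{(i)})=\|w_t^{(i)}\|^2$ give
\begin{equation}\label{eq:mu}
\sum_{i=2}^N(\mu_i-\mu_{i-1})\le\mu_N\le G^{(N)}(\theta_*)\le\lambda K_\Theta^2+NTW^2.
\end{equation}
For the second, $\|Z_i\|^2\le TK_Y^2K_c^2=\lambda\kappa$ implies $\lambda I\preceq V_i\preceq\lambda(1+N\kappa)I$, so
\begin{equation}\label{eq:det}
\sum_{i=2}^N\log q_i=\log\frac{\det V_N}{\det V_1}\le D.
\end{equation}
Adding $E_1\le TM^2$ and using \eqref{eq:reg}, we obtain
\[
\sum_{i,t}\|\hat f_t^{(i)}-y_t^{(i)}\|^2=\Reg(\A_2)+\sum_{i=1}^NE_i\le\Reg(\A_2)+NTW^2+\lambda K_\Theta^2+TM^2(1+D).
\]
Lemma~\ref{lem:iss} now gives \eqref{eq:main}, and $D=O(\log(NT))$ gives the last claim.
\end{proof}

This completes the proof of the main theorem. The remaining two proofs concern only Section~\ref{sec:set}.

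\subsection{Proof of Proposition~\ref{prop:ball}}\label{app:ball}
\begin{proof}
Let $c_*$ satisfy $\|c_*\|\le K_c$ and have distance $d>0$ from $\K_2$. Take $n=\bar p=h$, $f_0=0$, $w=0$ and $B=Y=\Theta=I$. Let the conditions cycle through $c_*,K_ce_1,\dots,K_ce_h$, where $e_1,\dots,e_h$ is the standard basis. Then
\[
C_i:=T\sum_{j\le i}c^{(j)}c^{(j)\top}\succeq K_c^2\Big\lfloor\frac i{h+1}\Big\rfloor I,\qquad \sum_{j\le i}Z_j^\top Z_j=C_i\otimes I,
\]
so diversity holds. The ridge estimate is $\hat\Theta^{(i+1)}=C_i(\lambda I+C_i)^{-1}$. Thus $\varepsilon_i=\|\hat\Theta^{(i)}-I\|\to0$, uniformly in $T$. For large $i$ with $c^{(i)}=c_*$,
\[
\|x_{t+1}^{(i)}\|=\|\hat\Theta^{(i)}(\hat c_t^{(i)}-c_*)+(\hat\Theta^{(i)}-I)c_*\|\ge(1-\varepsilon_i)d-\varepsilon_iK_c.
\]
One environment in every $h+1$ is of this kind, so $\liminf_{N,T\to\infty}\ACE\ge d/(h+1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:any}}\label{app:any}
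\begin{proof}
We only need a substitute for $E_i\le TM^2$. We use Hoeffding's lemma \cite{hoeff}: if $\mathbb EX=0$ and $|X|\le b$, then $\mathbb Ee^X\le e^{b^2/2}$.

Put $\sigma=\max(W,1)$ and $S_i=\sum_{j\le i}\sum_t\|w_t^{(j)}\|^2$. For a vector $z$ determined before the disturbance $w$ is drawn, the lemma shows that $\exp\big((\|w\|^2-\|z+w\|^2)/(2\sigma^2)\big)$ has conditional mean at most $1$. Fix $\theta$ and apply this at successive steps, with $z=(c^{(j)\top}\otimes Y(x_t^{(j)}))(\theta-\theta_*)$. This gives
\[
\mathbb E\exp\frac{S_i-G^{(i)}(\theta)}{2\sigma^2}\le\exp\frac{-\lambda\|\theta\|^2}{2\sigma^2}.
\]
Integrate over $\theta\in\R^p$, using Tonelli's theorem. Both integrals are Gaussian by \eqref{eq:square}, and $\det V_i\le\lambda^pe^D$. Hence $\mathbb E\exp\big((S_i-\mu_i)/(2\sigma^2)\big)\le e^{D/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have, for all $i\le N$,
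\[
\|\theta_{i+1}-\theta_*\|_{V_i}^2=\lambda\|\theta_*\|^2+S_i-\mu_i\le L:=\lambda K_\Theta^2+\sigma^2\big(D+2\log(N/\delta)\big).
\]

Work on this event. For $i\ge2$ let $\kappa_i=\min(\kappa,q_i-1)$. By \eqref{eq:lev} and $\|Z_i\|^2\le\lambda\kappa$, we have $\|Z_iv\|^2\le\kappa_i\|v\|_{V_{i-1}}^2$ for all $v$. Therefore
\[
E_i\le\|Z_i\theta_i-y_i\|^2\le2TW^2+2L\kappa_i.
\]
Concavity of $\log(1+\cdot)$ on $[0,\kappa]$ gives $\kappa_i\le\kappa\log q_i/\log(1+\kappa)$. Since $1-1/q_i\le\min(1,\log q_i)$, the decomposition in \eqref{eq:split} now yields
\[
E_i\le\mu_i-\mu_{i-1}+\Big(2TW^2+\frac{2L\kappa}{\log(1+\kappa)}\Big)\log q_i.
\]
The comparator $c^{(1)}$ gives $E_1=O(T)$. Summing with \eqref{eq:mu} and \eqref{eq:det},
\[
\sum_{i=1}^NE_i\le NTW^2+O(T)+2TW^2D+\frac{2L\kappa D}{\log(1+\kappa)}.
\]
Finally, $1+N\kappa\le N(1+\kappa)$ and $\kappa\ge K_Y^2K_c^2/\lambda$ imply $D/\log(1+\kappa)=O(\log N)$. As $\kappa=O(T)$ and $L=O(\log(NT/\delta))$, the sum is at most $NTW^2+O(T\log(NT/\delta)\log N)$. Equation \eqref{eq:reg} and Lemma~\ref{lem:iss} give \eqref{eq:old}.
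\end{proof}

\end{document}
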